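# A SINGLE TREE CAN BE NEARLY AS STABLE AS A FOREST

Claude

*Autonomous unpublished manuscript*

Regression trees are unstable, and averaging cures the instability only by turning the tree into a forest. Breiman (1996a) asked whether CART has a more stable version that remains a single tree. We show that every procedure growing shallow trees has one.

A procedure that grows trees of depth $h$ with $k$ leaves is converted into a randomized procedure that returns one tree of depth at most $2h$. This tree has the bagged forest as its mean, and predicts at least as well as the original procedure run on a random half of the data. For every data set and at every point, it obeys the stability bound of the infinite forest, up to logarithms and a power of $h$.

The tree has at most $k^2$ leaves on average. Allowing only $s$ leaves multiplies the instability by $k^2/s$, and we prove that no conversion can avoid this factor. One version of the method costs about two runs of CART.

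*Key words and phrases.* Regression trees, instability, bagging, leave-one-out cross-validation, predictive loss.

## 1. Introduction.

**1.1. *The problem.*** A learning set $\mathscr L$ has $N$ cases $(y_i,x_i)$, with $y_i\in[0,1]$. Let $\mathscr L^{-i}$ be $\mathscr L$ without case $i$. A procedure turns $\mathscr L$ and a random seed into a predictor $\mu(\cdot,\mathscr L)$. Its *instability* at a point $x$ is

$$\mathrm{IN}(x)=\sum_{i=1}^N E\big(\mu(x,\mathscr L)-\mu(x,\mathscr L^{-i})\big)^2 .$$

The same seed is used in both runs, and the expectation is over the seed alone. For predictions in $[0,1]$, the instability can be as large as $N$.

Take any procedure that grows a tree. Let $T_S$ be the tree grown on the cases in $S$, where $S$ contains each case independently with probability $1/2$. The bagged forest and its spread are

$$\bar\mu(x)=E_S\,T_S(x),\qquad V(x)=\operatorname{Var}_S T_S(x)\le 1/4 .$$

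Whatever the procedure and the data, the forest satisfies

$$\mathrm{IN}(x)\le V(x). \tag{1.1}$$

This is the assumption-free guarantee of Soloff, Barber and Willett (2024), in mean-square form.

But a forest cannot be read the way a tree can. The closing section of Breiman (1996a) points to this loss of simplicity and raises the question of a stable single-tree CART. Merging the forest into one tree does not answer it. With $B$ sampled trees, (1.1) becomes $\mathrm{IN}\le V+2NV/B$, and the second term is attained if the tree depends only on the parity of $|S|$. So order $N$ trees can be needed, and their overlay may have as many as $k^B$ leaves.

**1.2. *An example.*** Suppose that two quite different trees fit about equally well, and that each case casts a fair vote for one of them. Consider three ways to proceed.

1. Return the winner. With probability of order $N^{-1/2}$ the vote is nearly tied, and then half of the deletions reverse it. The average instability is of order $\sqrt N$.
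2. Return the bagged mixture. A deletion moves the mixing weight by about $N^{-1/2}$, and the instability is bounded.
3. Draw one of the two trees with the bagged weights. Under the best coupling, a deletion changes the draw with probability of order $N^{-1/2}$. The instability is again of order $\sqrt N$.

So some blending is needed. In a large tree there can be close votes at every node, and blending at all of them appears to lead back to the forest.

Two observations lead elsewhere. First, a point $x$ meets only $h$ of the decisions in a tree. Second, two independently drawn trees are rarely both about to change at the same $x$. We therefore draw two trees and let each leaf lose its weight as it comes close to being replaced. The weights are constant on the cells of the overlay, so the result is one tree.

**1.3. *Results.*** Suppose the trees $T_S$ have depth at most $h$, have $k$ leaves on average, and choose among at most $P$ splits at each node. For any $\alpha\in(0,1]$ we construct a single tree with at most $(1-\alpha)k+\alpha k^2$ expected leaves and

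$$\mathrm{IN}(x)\le \frac{C\,h^2\log(eN)}{\alpha}\;V(x)\log\frac{P^h}{V(x)} .$$

Throughout, $C$ and $c$ are positive absolute constants. If $\alpha=1$, $h=O(\log N)$ and $P$ is polynomial in $N$, this is (1.1) up to logarithms. A lower bound shows that the exchange between leaves and instability is the best possible, again up to logarithms.

**1.4. *Earlier work.*** Bagging is due to Breiman (1996b), and Bühlmann and Yu (2002) analyzed how it smooths a split. The guarantees of Soloff, Barber and Willett (2024) and Ma and Sun (2026) are for ensembles. Vidal and Schiffer (2020) represent an ensemble exactly by one tree, which can be very large. Eaton et al. (2026) use the fact that the average of two trees has at most twice their depth to bound the disagreement between nearly optimal trees.

The closest work on single trees is Hara and Yoshida (2023). They choose each split with exponential weights and bound the expected change in the tree's structure. The prediction still jumps when a split changes, as in method 3 above. Its mean-square change is therefore of first order in the change of the split probabilities. Ours is of second order, apart from a logarithm.

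Several devices are borrowed. Replacing a random tree by independent choices at its nodes is the device of Kuhn (1953). The races below are the Poisson representation of Li and El Gamal (2018). Weighting a cell of a random partition by the distance to its boundary comes from Lee and Naor (2005). Tolerating a singularity at a random location is familiar from Hardt and Lin (1987).

## 2. Organization of the article.

Section 3 builds a single tree from an arbitrary forest and states the inequality that controls how it moves when the forest moves.

Section 4 applies this to bagging, and draws the consequences for cross-validation and predictive loss.

Section 5 describes a version that is cheap to compute.

Section 6 contains the lower bound on the number of leaves.

Section 7 lists what remains open. The longer proofs are in the Appendix.

## 3. Definitions.

**3.1. *Trees and forests.*** A *question* is a $\{0,1\}$-valued function of $x$. We work with a countable set of questions, such as coordinate splits at rational thresholds. A *node* is a finite ordered record of questions and answers. It contains $x$ if $x$ gives those answers. We allow a dummy question with only one answer, and use it to pad every path to length $h\ge1$. This adds no leaves.

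A *forest* is a finitely supported probability distribution on trees with values in $[0,1]$. For a tree $T$ drawn from the forest, put

$$\begin{aligned}
q(v)&=\Pr(T\text{ has the node }v),\\
\pi(a|v)&=\Pr(T\text{ asks }a\text{ at }v\mid T\text{ has }v),\\
g(\lambda)&=E(\text{value of }T\text{ at }\lambda\mid T\text{ has the leaf }\lambda).
\end{aligned}$$

Then $q(v)$ is the product of the $\pi$'s along the path to $v$. The mean number of leaves is $k=\sum_\lambda q(\lambda)$. On the leaves containing a given $x$, $q$ is a probability distribution, and the forest predicts $\bar\mu(x)=\sum_{\lambda\ni x}q(\lambda)g(\lambda)$.

**3.2. *Races and margins.*** For every node $v$ and question $a$, the seed supplies an independent unit-rate Poisson process on $(0,\infty)$. The seed does not depend on the forest.

The *race* at $v$ is run as follows. Divide the times of process $a$ by $\pi(a|v)$, and merge the results into one sequence $t_1<t_2<\cdots$. The question that owns $t_1$ wins. Its *lead* is $\ell=\log(t_2/t_1)$.

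The merged sequence is a unit-rate Poisson process with iid labels of law $\pi(\cdot|v)$. Hence the winner has law $\pi(\cdot|v)$. Also, the lead is standard exponential and is independent of the labels and of $t_2,t_3,\dots$.

Grow a tree from the root by asking the winning question at every node. Give each leaf the *margin*

$$m=1-\exp\big(-h\min_j\ell_j\big),$$

where $\ell_1,\dots,\ell_h$ are the leads along its path. The leaf $\lambda$ appears with probability $q(\lambda)$. Given that it appears, its margin is uniform on $(0,1)$.

**3.3. *The grafted tree.*** Grow two trees in this way with independent seeds. Let $\lambda_1,\lambda_2$ be their leaves containing $x$, with margins $m_1,m_2$. Fix $\alpha\in(0,1]$ and put

$$w(s,t)=\min\{1,\ s/(\alpha t)\},\qquad (s,t)\in[0,1]^2\setminus\{(0,0)\},$$

with $w(s,0)=1$. The *grafted tree* is

$$\tilde\mu(x)=w(m_1,m_2)\,g(\lambda_1)+\big(1-w(m_1,m_2)\big)\,g(\lambda_2). \tag{3.1}$$

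Write this as $\sum_{\lambda\ni x}W_\lambda\, g(\lambda)$. The weights $W_\lambda$ sum to one, and at most two are nonzero.

**PROPOSITION 3.1.** *The function $\tilde\mu$ is a single tree of depth at most $2h$, with at most $(1-\alpha)k+\alpha k^2$ expected leaves. For every $x$ and every convex function $\psi$,*

$$E\tilde\mu(x)=\bar\mu(x),\qquad E\psi(\tilde\mu(x))\le E\psi(T(x)).$$

PROOF. If $m_1\ge\alpha$, then $w=1$. So it is enough to graft the second tree onto those leaves of the first whose margin is below $\alpha$. A leaf $\lambda$ appears with such a margin with probability $\alpha q(\lambda)$, independently of the second tree. This gives the count. Since $(m_1,m_2)$ is independent of $(\lambda_1,\lambda_2)$, we have $EW_\lambda=q(\lambda)$. The rest follows from Jensen's inequality. $\square$

**3.4. *Comparing two forests.*** Use the same seed for a second forest, whose quantities carry primes. At a node that occurs in only one of the forests, take $\pi$ and $\pi'$ to be equal. This convention changes neither grafted tree. Let

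$$H^2(v)=\sum_a\Big(\sqrt{\pi(a|v)}-\sqrt{\pi'(a|v)}\Big)^2 .$$

For a leaf $\lambda$ whose path asks $a_j$ at $v_j$, define

$$D(\lambda)=\min\bigg\{1,\ \sum_{j=1}^h\Big[H^2(v_j)+\min\Big(1,\ \log^2\frac{\pi'(a_j|v_j)}{\pi(a_j|v_j)}\Big)\Big]\bigg\}.$$

From here on $x$ is fixed, and $\lambda$ ranges over the leaves that contain $x$ and have $q(\lambda)+q'(\lambda)>0$. Put $\bar D=\sum_\lambda (q(\lambda)+q'(\lambda))D(\lambda)$.

**THEOREM 3.2.** *For every such $\lambda$ and every $N\ge1$,*

$$E(W_\lambda-W'_\lambda)^2\le \frac{C\log(eN)}{\alpha}\,\big(q(\lambda)+q'(\lambda)\big)\Big(hD(\lambda)+h\bar D+\frac1N\Big).$$

See Section A1 for the proof. The quantities $D$ and $\bar D$ are quadratic in the change of the split probabilities, and they involve only the nodes that contain $x$.

## 4. Stabilizing an arbitrary tree procedure.

Take any procedure that grows trees of depth at most $h$, with values in $[0,1]$, and that ignores the order of the cases. It may prune, cross-validate or search in any manner. Suppose that, as $S$ varies, the trees $T_S$ ask at most $P\ge2$ different questions at any node. For CART with $M$ numerical variables, $P\le MN^2+1$.

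Let $\tilde\mu(\cdot,\mathscr L)$ be the grafted tree of the forest formed by the law of $T_S$.

**THEOREM 4.1.** *For every learning set, $\tilde\mu$ has the depth, size and mean given in Proposition 3.1. For every $x$,*

$$\mathrm{IN}(x)\le \frac{C\,h^2\log(eN)}{\alpha}\;V(x)\log\frac{P^h}{V(x)}, \tag{4.1}$$

*where the right side is $0$ if $V(x)=0$. In particular, $\mathrm{IN}(x)\le C\Lambda$, where $\Lambda=\alpha^{-1}h^3\log P\,\log(eN)$.*

Now let the cases be iid copies of $(Y,X)$, with regression function $\mu^*$. Assume that the procedure is measurable and that $P$ is valid for all learning sets of size at most $N$. With $(Y,X)$ a new case, put

$$R=E\big(T_S(X)-\mu^*(X)\big)^2,\qquad \mathrm{PE}(\mu)=E_{Y,X}\big(Y-\mu(X)\big)^2 .$$

Thus $R$ is the model error of the original procedure on a random half of the data. The leave-one-out estimate of the prediction error is

$$\widehat{\mathrm{PE}}=\frac1N\sum_i\big(y_i-\tilde\mu(x_i,\mathscr L^{-i})\big)^2 .$$

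**COROLLARY 4.2.** *For every distribution and every $N\ge2$,*

$$E\big(\tilde\mu(X)-\mu^*(X)\big)^2\le R,\qquad E\,\mathrm{IN}(X)\le\frac{Ch^2\log(eN)}{\alpha}\,R\log\frac{eP^h}{R}, \tag{4.2}$$

$$E\big(\widehat{\mathrm{PE}}-\mathrm{PE}(\tilde\mu)\big)^2\le C\Lambda/N . \tag{4.3}$$

Both results are proved in Section A2. To interpret them, take $\alpha=1$ and ignore logarithms and powers of $h$.

If $R$ is of order $k/N$, then (4.2) says that deleting a case changes the prediction by $k/N^2$ in mean square. This is the order of the change for a tree whose $k$ cells were fixed in advance. The search for the cells then adds nothing to the order of the instability.

By (4.3), leave-one-out estimates the error of the tree actually grown as accurately as a new test set of size $N$ would. Suppose it is used to choose among $J$ such trees. The predictive loss of Breiman (1996a) is the excess of the chosen tree's PE over the smallest of the $J$ values. It is at most twice the largest estimation error, so its expectation is at most $C\sqrt{J\Lambda/N}$.

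Finally, $E\tilde\mu=\bar\mu$ for every learning set. Therefore the average of $B$ independent grafted trees has $\mathrm{IN}\le V+C\Lambda/B$. The corresponding bound for ordinary bagging is $V+2NV/B$.

## 5. A stable CART.

Theorem 4.1 uses probabilities taken over all subsamples, which are expensive to compute. The races, however, need $\pi(\cdot|v)$ only at the nodes they visit. We can specify these probabilities directly.

Fix $P$ candidate questions, for example by binning the variables. Suppose that question $a$ divides the cases in node $v$ into groups of sizes $n_0,n_1$, with response means $\bar y_0,\bar y_1$. Put

$$z(v,a)=\sqrt{\frac{n_0n_1}{n_0+n_1}}\;|\bar y_0-\bar y_1|,$$

with $z=0$ if a group is empty. Then $z^2$ is the drop in the residual sum of squares, which CART maximizes. Take $\pi(a|v)$ proportional to $e^{z(v,a)}$ and grow to depth $h$. Let $g(\lambda)$ be the mean response in $\lambda$, or $1/2$ if $\lambda$ is empty. Define $\tilde\mu$ by (3.1).

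This requires the split statistics of two trees, and two exponential variables per candidate question at each of their nodes. The splits are nearly greedy: since $\pi(\cdot|v)$ has entropy at most $\log P$, the expected $z$ of the chosen split is within $\log P$ of the maximum.

**THEOREM 5.1.** *For every learning set and every $x$, this procedure has*

$$\mathrm{IN}(x)\le C\alpha^{-1}h^2\log(eN).$$

The bound does not depend on the number of variables. It is proved in Section A3.

## 6. How many leaves are needed.

For $2k\le s\le k^2$, the choice $\alpha=s/(2k^2)$ gives at most $s$ expected leaves and puts a factor of order $k^2/s$ into (4.2). We show that this factor is necessary. The competing procedure need not have the forest as its mean, and it is judged only on average over iid data.

Let $k=2^h$ and $x\in\{-1,1\}^{2h}$, with the coordinates as questions. Let $\chi_+$ be the product of the first $h$ coordinates and $\chi_-$ the product of the last $h$. Put $\mathscr E=\{\chi_+\ne\chi_-\}$. Fix $K\ge1$ and $N\ge64Khk^3$, and set

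$$\eta=\frac1{hk},\qquad \Delta^2=\frac{16K}{\eta N}.$$

With probability $\eta$, $X$ is uniform on $\mathscr E$. Otherwise it is uniform on the complement. The functions $T_\pm=\frac12+\Delta\chi_\pm$ are trees with $k$ leaves. For $\theta\in[-1,1]$, let $Y\in\{0,1\}$ have regression function

$$\mu_\theta=\tfrac{1+\theta}2\,T_++\tfrac{1-\theta}2\,T_- .$$

The original procedure chooses between $T_+$ and $T_-$ by least squares. Its model error on a random half of the data satisfies $R(\theta)\le4\eta\Delta^2=64K/N$.

**THEOREM 6.1.** *Let $s\ge k$. Suppose that a procedure, randomized or not, returns a single tree. Suppose that for every $\theta$ its expected number of leaves is at most $s$ and its model error is at most $KR(\theta)$. Then for some $\theta$,*

$$E\,\mathrm{IN}(X)\ge \frac cK\cdot\frac{k^2}{sN}.$$

See Section A4. In this example, for $2k\le s\le k^2$, the grafted tree meets both conditions. By (4.2), it has $E\,\mathrm{IN}(X)\le CK(\log N)^4\,k^2/(sN)$. The two bounds agree up to logarithms over the whole range.

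## 7. Concluding remarks.

Bagging both stabilizes a tree and reduces its variance. The results above show that the first effect can be had without a forest. Two trees with weights that vary from leaf to leaf are enough, and together they form one tree of twice the depth. The variance reduction of the full forest is not retained, and different seeds give different trees.

Several questions remain. We do not know the best powers of $h$ and $\log N$, and (4.1) says nothing for very deep trees. The fast procedure of Section 5 is stable and nearly greedy, but we have not compared its prediction error with that of CART. Theorem 6.1 concerns conversions that must work for every tree procedure, and particular procedures may need fewer than $k^2$ leaves.

## APPENDIX

**A1. Proof of Theorem 3.2.** The first lemma concerns one raced tree. Let $Z_\lambda$ be the margin of $\lambda$ if the tree has that leaf, and $0$ otherwise. Define $Z'_\lambda$ in the same way for the primed forest.

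**LEMMA A.1.** *Let $q(\lambda)>0$, and condition on the unprimed tree having the leaf $\lambda$. Call its margin $m$. There is a random variable $\varepsilon\in[0,1]$, independent of $m$, such that*

$$Z'_\lambda\ge m-\varepsilon,\qquad E\varepsilon^2\le32\,hD(\lambda).$$

PROOF. The races at the $h$ nodes of the path remain independent under the conditioning. Consider one of them, at a node $v$, won by $a$. Abbreviate its probabilities to $\pi_b,\pi'_b$.

In the primed race, the point that won arrives at time $t_1\pi_a/\pi_a'$. Let $t^*$ be the earliest primed arrival time among all other points, and put

$$\delta=\log^+(\pi_a/\pi'_a)+\log^+(t_2/t^*).$$

If $\ell>\delta$, the same point wins the primed race, with lead at least $\ell-\delta$.

The point at $t_2$ has label $b$ with probability $\pi_b$, and its primed time is then $t_2\pi_b/\pi_b'$. Given the first two points, the remaining points of each unscaled process $b$ form a Poisson process on $(\pi_bt_2,\infty)$. This includes the processes with $\pi_b=0$. Hence $\delta$ is independent of $t_1/t_2$, and so of $\ell$. Since $Et_2=2$, for $u>0$ we have

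$$\begin{aligned}
\Pr(t^*<t_2e^{-u})&\le\sum_b\pi_b\,1\{\pi_b<\pi'_be^{-u}\}+2\sum_b(\pi_b'e^{-u}-\pi_b)_+\\
&\le2\sum_b\pi'_be^{-u}\,1\{u<\log(\pi'_b/\pi_b)\}.
\end{aligned}$$

Comparing derivatives shows that $\int_0^\rho2ue^{-u}\,du\le4(1-e^{-\rho/2})^2$. Therefore $E[\log^+(t_2/t^*)]^2\le8H^2(v)$. With $d=\min(1,\delta)$, this gives

$$Ed^2\le2\min\{1,\log^2(\pi'_a/\pi_a)\}+16H^2(v). \tag{A.1}$$

Now index the races by $j$. Put $\ell_*=\min_j\ell_j$ and $e_j=\ell_j-\ell_*$. By lack of memory, the vector $(e_j)$ is independent of $\ell_*$. Each $e_j$ is $0$ with probability $1/h$ and is otherwise standard exponential. Define

$$\varepsilon=\min\{1,\ h\max_j(\delta_j-e_j)_+\}.$$

This is independent of $\ell_*$, and hence of $m$.

The function $f(u)=1-e^{-u_+}$ is nondecreasing and 1-Lipschitz. We have $m=f(h\ell_*)$ and $Z'_\lambda\ge f\big(h\min_j(\ell_j-\delta_j)\big)$. Together with $Z'_\lambda\ge0\ge m-1$, this proves $Z'_\lambda\ge m-\varepsilon$. Finally,

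$$E\varepsilon^2\le\sum_jE\Big[\min(1,hd_j)^2\Big(\frac1h+d_j\Big)\Big]\le2h\sum_jEd_j^2 .$$

Now use (A.1) and $\varepsilon\le1$. $\square$

Let $O(s,t,\varepsilon)$ be the oscillation of $w$ over the points of its domain that are within $\varepsilon$ of $(s,t)$ in each coordinate.

**LEMMA A.2.** *If $U,U'$ are independent and uniform on $(0,1)$, and $\varepsilon\in[0,1]$ is fixed, then*

$$E\,O(U,U',\varepsilon)^2\le C\alpha^{-1}\log(eN)\,(\varepsilon^2+1/N).$$

PROOF. Assume $\varepsilon>0$. If $U'\le2\varepsilon$, the oscillation vanishes unless $U<4\varepsilon$. This case contributes at most $8\varepsilon^2$.

If $U'=t>2\varepsilon$, the oscillation vanishes unless $U<\varepsilon+2\alpha t$. It is at most $8\varepsilon/(\alpha t)$, because on the square in question $w$ is $2/(\alpha t)$-Lipschitz in each coordinate. This case requires $\varepsilon<1/2$, and contributes at most

$$\int_{2\varepsilon}^1(\varepsilon+2\alpha t)\min\Big(1,\frac{8\varepsilon}{\alpha t}\Big)^2dt\le\frac{136\,\varepsilon^2}{\alpha}\log\frac1{2\varepsilon}.$$

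To finish, note that $\varepsilon^2\log(e/\varepsilon)$ is at most $\varepsilon^2\log(eN)$ when $\varepsilon\ge1/N$, and at most $1/N$ otherwise. $\square$

We turn to the theorem. With subscripts for the two raced trees, almost surely

$$W_\lambda=w(Z_{1,\lambda},m_2)+\big[1-w(m_1,Z_{2,\lambda})\big].$$

The first term can exceed its primed version only when $\lambda_1=\lambda$. This event has probability $q(\lambda)$. On it, Lemma A.1 gives $Z'_{1,\lambda}\ge(m_1-\varepsilon_1)_+$.

Apply the lemma also to the second tree, with the two forests interchanged, conditionally on its primed leaf $\lambda_2'$. This gives $m_2\ge Z_{2,\lambda'_2}\ge(m_2'-\varepsilon_2)_+$, with $E\varepsilon_2^2\le32h\bar D$. Given $\lambda_1=\lambda$, the variables $m_1$ and $m_2'$ are independent uniforms, independent of $(\varepsilon_1,\varepsilon_2)$.

The function $w$ increases in its first argument and decreases in its second. So the excess of the first term over its primed version is at most

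$$w\big(m_1,(m_2'-\varepsilon_2)_+\big)-w\big((m_1-\varepsilon_1)_+,m_2'\big)\le O\big(m_1,m_2',\max(\varepsilon_1,\varepsilon_2)\big).$$

By Lemma A.2, the positive part of this excess has second moment at most

$$C\alpha^{-1}\log(eN)\,q(\lambda)\big(hD(\lambda)+h\bar D+1/N\big).$$

The second term can exceed its primed version only when $\lambda_2=\lambda$. Exchange the roles of the two trees in the applications of Lemma A.1. With the resulting new $\varepsilon_1,\varepsilon_2$, the excess is at most

$$w\big(m_1',(m_2-\varepsilon_2)_+\big)-w\big((m_1'-\varepsilon_1)_+,m_2\big),$$

and the same bound follows.

This controls $E(W_\lambda-W_\lambda')_+^2$. Since $D$ is symmetric in the two forests, interchanging them controls the negative part, with $q'(\lambda)$ in place of $q(\lambda)$. $\square$

**A2. Proofs of Theorem 4.1 and Corollary 4.2.** Write $T=T_S(x)$, $\bar\mu=\bar\mu(x)$ and $V=V(x)$. Let $\xi_i=1$ if $i\notin S$ and $\xi_i=-1$ otherwise. The forest of $\mathscr L^{-i}$ is the law of $T_S$ given $i\notin S$, so it is obtained by weighting with $1+\xi_i$. In particular, deleting case $i$ moves $\bar\mu$ by $E\xi_iT$, and (1.1) is Bessel's inequality.

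We need a local form of Bessel's inequality, which is a version of the level-one inequality [Talagrand (1996)]. For an event $A$ of positive probability and a function $\phi$ of $S$,

$$\sum_i\big(E[\xi_i\phi\mid A]\big)^2\le4\log\frac2{\Pr(A)}\;E[\phi^2\mid A]. \tag{A.2}$$

Indeed, for a unit vector $u$, the sum $\sum u_i\xi_i$ is sub-Gaussian, so $E\exp\{(\sum u_i\xi_i)^2/4\}\le\sqrt2$. Jensen's inequality gives $E[(\sum u_i\xi_i)^2\mid A]\le4\log(2/\Pr(A))$. Now apply Cauchy–Schwarz and maximize over $u$.

Let primes refer to $\mathscr L^{-i}$, and write $D_i,\bar D_i$ for the quantities of Section 3.4. Put $b_i(v)=E[\xi_i\mid T_S\text{ has }v]$. Then

$$q'(v)=q(v)\big(1+b_i(v)\big)\le2q(v),\qquad\sum_ib_i(v)^2\le4\log\frac2{q(v)}. \tag{A.3}$$

Because both sets of weights sum to one,

$$\tilde\mu(x)-\tilde\mu'(x)=\sum_\lambda(W_\lambda-W_\lambda')\big(g(\lambda)-\bar\mu\big)+\sum_\lambda W'_\lambda\big(g(\lambda)-g'(\lambda)\big). \tag{A.4}$$

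The last sum is over leaves with $q'(\lambda)>0$.

*The change in the weights.* Let $va$ be the child of $v$ that contains $x$ when $a$ is asked. Then $b_i(v)=\sum_a\pi(a|v)b_i(va)$. If $q'(v)>0$, we also have

$$\frac{\pi'(a|v)}{\pi(a|v)}=\frac{1+b_i(va)}{1+b_i(v)}.$$

We claim that

$$\min\Big(1,\log^2\frac{\pi'(a|v)}{\pi(a|v)}\Big)\le8\big(b_i(v)^2+b_i(va)^2\big),\qquad H^2(v)\le8\sum_a\pi(a|v)\,b_i(va)^2 .$$

The first bound is trivial if either $|b_i(v)|$ or $|b_i(va)|$ exceeds $1/2$. Otherwise it follows from $|\log(1+b)|\le2|b|$. For the second, if $|b_i(v)|>1/2$, use $H^2\le2\le8b_i(v)^2$ and Jensen's inequality. Otherwise,

$$H^2(v)\le\sum_a\pi(a|v)\Big(\frac{\pi'(a|v)}{\pi(a|v)}-1\Big)^2\le4\sum_a\pi(a|v)\big(b_i(va)-b_i(v)\big)^2,$$

and a variance is at most a second moment.

Sum these bounds over $i$ using (A.3). Since $\pi(\cdot|v)$ has entropy at most $\log P$,

$$\sum_iD_i(\lambda)\le Ch\log\big(P/q(\lambda)\big).$$

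At most $P^h$ leaves contain $x$, so $q$ has entropy at most $h\log P$. As $q'\le2q$, it follows that $\sum_i\bar D_i\le Ch^2\log P$. Put $\Gamma=\alpha^{-1}h^2\log(eN)$. Theorem 3.2 gives

$$\sum_iE(W_\lambda-W_\lambda')^2\le C\,\Gamma\,q(\lambda)\log\big(P^h/q(\lambda)\big).$$

The first sum in (A.4) has at most four nonzero terms. Its second moments, added over $i$, are therefore at most

$$C\,\Gamma\sum_\lambda q(\lambda)\big(g(\lambda)-\bar\mu\big)^2\log\big(P^h/q(\lambda)\big). \tag{A.5}$$

*The change in the values.* By Jensen's inequality, the second sum in (A.4) has second moment at most $\sum_\lambda q'(\lambda)(g(\lambda)-g'(\lambda))^2$. Fix $\lambda$, omit it from $q,g,b_i$, and put $\sigma_\lambda^2=\operatorname{Var}(T\mid\lambda)$. Then

$$q'(g'-g)^2=\frac{q\,\big(E[\xi_i(T-g)\mid\lambda]\big)^2}{1+b_i}.$$

By (A.2), the indices with $b_i\ge-1/2$ contribute at most $8q\sigma_\lambda^2\log(2/q)$ in total. By (A.3), there are at most $16\log(2/q)$ other indices. For each of them, Jensen's inequality gives

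$$q'(g'-g)^2\le q\,E[(1+\xi_i)(T-g)^2\mid\lambda]\le2q\sigma_\lambda^2 .$$

The total over $i$ and $\lambda$ is thus at most

$$40\sum_\lambda q(\lambda)\,\sigma_\lambda^2\log\big(2/q(\lambda)\big). \tag{A.6}$$

*Conclusion.* Let $V_\lambda=q(\lambda)\{(g(\lambda)-\bar\mu)^2+\sigma_\lambda^2\}$. Then $V_\lambda\le q(\lambda)$ and $\sum_\lambda V_\lambda=V$. By (A.5), (A.6) and concavity,

$$\mathrm{IN}(x)\le C\,\Gamma\sum_\lambda V_\lambda\log\frac{P^h}{V_\lambda}\le C\,\Gamma\,V\log\frac{P^{2h}}{V}.$$

This proves (4.1). $\square$

*The corollary.* The first part of (4.2) follows from Proposition 3.1. For the second, note that $EV(X)\le R$ and that $t\log(eP^h/t)$ is increasing and concave on $[0,1]$.

For (4.3) we use the classical covariance argument [Devroye and Wagner (1979); see also Kumar et al. (2013)]. Let $\beta_n$ be the mean-square change of the prediction at a new point when one of $n$ cases is deleted. By symmetry, $\beta_n\le C\Lambda/n$ for $n\le N$. Put

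$$G_i=\big(y_i-\tilde\mu(x_i,\mathscr L^{-i})\big)^2-\mathrm{PE}\big(\tilde\mu(\cdot,\mathscr L^{-i})\big),$$

and let $G_{ij}$ be the same quantity with case $j$ also deleted. Both $G_i$ and $G_{ij}$ have mean zero given everything except case $i$, and $G_{ij}$ does not depend on case $j$. Hence

$$EG_1G_2=E(G_1-G_{12})(G_2-G_{21})\le4\beta_{N-1}.$$

Also $EG_i^2\le1$, and deleting a case changes $\mathrm{PE}(\tilde\mu)$ by at most $4\beta_N$ in mean square. So the left side of (4.3) is at most $2/N+8\beta_{N-1}+8\beta_N$. $\square$

**A3. Proof of Theorem 5.1.** We first bound $\bar D$ by the Kullback–Leibler divergence $\mathrm{KL}(q\|q')$ between the two laws of the leaf containing $x$. Since $\min(1,|\log r|)\le3|1-\sqrt r|$, the $\pi$-average of the logarithmic term in $D$ at a node $v$ is at most $9H^2(v)$. Squared Hellinger distance is at most KL divergence, so the chain rule gives $\sum_\lambda q(\lambda)D(\lambda)\le10\,\mathrm{KL}(q\|q')$. Using $q'\le2q+2(\sqrt q-\sqrt{q'})^2$ and $D\le1$, we obtain

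$$\bar D\le32\,\mathrm{KL}(q\|q'). \tag{A.7}$$

Let $d_i(a)$ be the change in $z(v,a)$ when case $i$ is deleted. Suppose that this case lies in the group of size $n_0$. If $n_1=0$ there is no change, and if $n_0=1$ then $|d_i|\le1$. Otherwise $\bar y_0$ moves by at most $1/n_0$. The square-root factor in $z$ is at most $\sqrt{n_0}$, and it falls by at most a fraction $1/n_0$. In all cases $|d_i|\le2/\sqrt{n_0}$. The other group is treated in the same way, so

$$|d_i(a)|\le2,\qquad\sum_id_i(a)^2\le8 .$$

At each node,

$$\mathrm{KL}(\pi\|\pi')=\log E_\pi e^{d_i}-E_\pi d_i\le E_\pi(e^{d_i}-1-d_i)\le2E_\pi d_i^2 .$$

By the chain rule, $\sum_i\mathrm{KL}(q\|q')\le16h$. In addition, $\sum_i(g(\lambda)-g'(\lambda))^2\le1$ for every leaf.

Write $\tilde\mu(x)-\tilde\mu'(x)=\sum(W_\lambda-W_\lambda')g'(\lambda)+\sum W_\lambda(g(\lambda)-g'(\lambda))$. Its second moment is at most

$$8\sum_\lambda E(W_\lambda-W'_\lambda)^2+2\sum_\lambda q(\lambda)\big(g(\lambda)-g'(\lambda)\big)^2 .$$

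By Theorem 3.2, the first term is at most $C\alpha^{-1}\log(eN)(h\bar D+1/N)$. Sum over $i$ and use (A.7). $\square$

**A4. Proof of Theorem 6.1.** Note that $\eta\le1/2$ and $\Delta\le1/(2k)\le1/4$. Call the returned tree $\hat\mu$. Let $X^*$ be uniform on $\mathscr E$, independent of the data and the seed. Put

$$\Phi=\frac2\Delta\,\chi_+(X^*)\big(\hat\mu(X^*)-\tfrac12\big),$$

and let $\phi$ be $\Phi$ truncated to $[-1,1]$. If $\hat\mu$ were equal to $\mu_\theta$, then $\Phi$ would equal $2\theta$. We show that $\phi$ must respond to $\theta$, although it rarely takes values strictly between $-1$ and $1$.

*Step 1: $\phi$ responds to $\theta$.* Least squares on $S$ follows the sign of

$$\sum_{i\in S}1\{x_i\in\mathscr E\}\,\chi_+(x_i)(2y_i-1).$$

At $\theta=\pm1$, this sum has mean $\pm N\eta\Delta$ and variance at most $N\eta/2$. By Chebyshev's inequality, the wrong tree is chosen with probability at most $1/(32K)$. Hence $KR(\pm1)\le\eta\Delta^2/8$, and $E_{\pm1}(\Phi\mp2)^2\le1/2$. Since $1\mp\phi\le(\Phi\mp2)^2$, we get $E_1\phi\ge1/2$ and $E_{-1}\phi\le-1/2$. Fix a $\theta$ at which

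$$\frac d{d\theta}E_\theta\phi\ge\frac12 . \tag{A.8}$$

*Step 2: $|\phi|<1$ is rare.* There are $k^2/2$ points in $\mathscr E$. So the leaf containing $X^*$ is a single point with probability at most $2s/k^2$.

Otherwise this leaf contains a point obtained by flipping one coordinate of $X^*$. That point lies outside $\mathscr E$, where $|\mu_\theta-\frac12|=\Delta$. If $|\phi|<1$, the error of $\hat\mu$ there exceeds $\Delta/2$. For each fixed coordinate, the flipped point is uniform on the complement of $\mathscr E$. By Markov's inequality, an error of this size has probability at most

$$\frac4{\Delta^2}\cdot\frac{KR(\theta)}{1-\eta}\le32K\eta .$$

Adding over the $2h$ coordinates and using $s\ge k$ gives

$$\Pr(|\phi|<1)\le\frac{2s}{k^2}+\frac{64K}k\le p,\qquad\text{where } p=\frac{66Ks}{k^2}.$$

*Step 3: the instability.* Let $\phi_i$ be $\phi$ recomputed after redrawing $y_i$ given $x_i$, and put $I=\sum_iE(\phi-\phi_i)^2$. The likelihood score of case $i$ is bounded in absolute value by $4\Delta\,1\{x_i\in\mathscr E\}$. It has mean zero given $x_i$, so it is uncorrelated with $\phi_i$. Thus (A.8) yields

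$$\frac12\le4\Delta\sum_iE\big[|\phi-\phi_i|\,1\{x_i\in\mathscr E\}\big].$$

If $|\phi|=|\phi_i|=1$, then $|\phi-\phi_i|\le(\phi-\phi_i)^2$. For the remaining cases, use the exchangeability of $\phi$ and $\phi_i$ and the Cauchy–Schwarz inequality. With $n$ the number of cases in $\mathscr E$, this gives

$$\frac12\le4\Delta I+8\Delta\sqrt{I\cdot E[n\,1\{|\phi|<1\}]}.$$

The count $n$ has mean $\eta N$ and variance at most $\eta N$, and $\eta Np\ge1$. Hence

$$E[n\,1\{|\phi|<1\}]\le\eta Np+\sqrt{\eta Np}\le2\eta Np .$$

It follows that $1/2\le4\Delta I+8\sqrt{32KpI}$. Since $1/\Delta\ge2k\ge2k^2/s$, we conclude that $I\ge ck^2/(K^2s)$.

The learning sets before and after redrawing $y_i$ have the same law and the same $\mathscr L^{-i}$. By the triangle inequality,

$$I\le\frac{16}{\Delta^2}E\,\mathrm{IN}(X^*)\le\frac{16}{\eta\Delta^2}E\,\mathrm{IN}(X)=\frac NK\,E\,\mathrm{IN}(X).$$

The theorem follows. $\square$

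## REFERENCES

BREIMAN, L. (1996a). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** 2350–2383.

BREIMAN, L. (1996b). Bagging predictors. *Machine Learning* **24** 123–140.

BÜHLMANN, P. and YU, B. (2002). Analyzing bagging. *Ann. Statist.* **30** 927–961.

DEVROYE, L. and WAGNER, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* **25** 202–207.

EATON, E., GOEL, S., HUSSING, M., KEARNS, M., ROTH, A., SENGUPTA, S. B. and SORRELL, J. (2026). Model agreement via anchoring. arXiv:2602.23360.

HARA, S. and YOSHIDA, Y. (2023). Average sensitivity of decision tree learning. In *International Conference on Learning Representations*.

HARDT, R. and LIN, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* **40** 555–588.

KUHN, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II* 193–216. Princeton Univ. Press.

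KUMAR, R., LOKSHTANOV, D., VASSILVITSKII, S. and VATTANI, A. (2013). Near-optimal bounds for cross-validation via loss stability. In *International Conference on Machine Learning*.

LEE, J. R. and NAOR, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* **160** 59–95.

LI, C. T. and EL GAMAL, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* **64** 6967–6978.

MA, Y. and SUN, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.

SOLOFF, J. A., BARBER, R. F. and WILLETT, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.

TALAGRAND, M. (1996). How much are increasing sets positively correlated? *Combinatorica* **16** 243–258.

VIDAL, T. and SCHIFFER, M. (2020). Born-again tree ensembles. In *International Conference on Machine Learning*.
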